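\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{The Adaptive Regret of Changepoint-Aware Bayesian Dynamics Learning: A Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ARCADE algorithm of Yadav, Das, Song, Kaski and Pan tracks changing dynamics by Bayesian linear regression, posterior tempering and beam search. Its main theorem asserts regret $\mathcal{O}(\log T+\kappa\ell\log T)$ over $T$ steps with $\kappa$ changepoints and $\ell$ features. We show that this is false as stated. For every fixed beam size, temperature and changepoint prior $\pi\le1/3$, a scalar problem with one changepoint gives \emph{linear} regret. We then prove the asserted inequality for the \emph{unchanged algorithm}, with bounded and persistently exciting features, when these three hyperparameters scale with the horizon. The required beam is large, of size $T^{\mathcal{O}(\kappa+1)}$. The proof compares the score of the true changepoint history with the total score of the beam. This one comparison shows both that the true history is never pruned and that the predictions are accurate. It needs only completing the square and the inequalities of Markov and Cauchy--Schwarz.
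\end{abstract}

\section{Introduction}

A robot whose dynamics can change must accumulate data while conditions are stable and discard it after a shift. ARCADE~\cite{arcade} does this by maintaining $K$ hypotheses about when the shifts occurred. Each hypothesis carries a Gaussian posterior over a linear decoder. It declares a shift with prior probability $\pi$, and then multiplies its precision by $\beta^2$. Theorem~II.4 of~\cite{arcade} states that the predictive mean has regret $\mathcal{O}(\log T+\kappa\ell\log T)$ against the best piecewise constant decoder. It places no condition on $(K,\beta,\pi)$.

The argument in~\cite{arcade} combines an aggregation bound for exp-concave losses with a strong convexity bound on each segment. The first step needs the true history to remain in the beam. The second treats tempering by a fixed factor as a restart. Neither point is established, and the conclusion turns out to be false for fixed hyperparameters. The literal statement therefore has no proof, simple or otherwise.

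We keep the algorithm, its predictive mean and the unconstrained comparator, and we supply conditions under which the bound holds. Our argument uses no aggregation theorem, no regret bound from online convex optimization, no analysis of detection delays and none of the lemmas of~\cite{arcade}. We know of no other valid proof of the bound for this algorithm. The contributions are:
\begin{itemize}
\item A self-contained proof of the bound for $\beta^2=1/T$, polynomially small $\pi$ and large $K$. It allows Gaussian noise, closed-loop features and arbitrarily small or closely spaced shifts (Theorem~\ref{thm:regret}).
\item A counterexample for fixed hyperparameters, under the same assumptions on the data (Theorem~\ref{thm:linear}).
\item A variant with restarts and at most $T$ hypotheses, whose bound is explicitly linear in $\ell$ and needs no excitation (Proposition~\ref{prop:restart}).
\end{itemize}

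\subsection{Related Works}
Beam search over tempered posteriors is due to Li et al.~\cite{li}, and builds on Bayesian online changepoint detection~\cite{adams,fearnhead}. Comparing a mixture over segmentations with one of its terms is classical in coding~\cite{willems} and expert tracking~\cite{herbster}. The closest regression results are those of Kozat and Singer~\cite{kozat} for switching predictors and of Zhang et al.~\cite{zhang} for drifting ones. They concern bounded responses and mixtures of restarted learners. For tracking a mean in sub-Gaussian noise, Gafni et al.~\cite{gafni} obtain regret $\mathcal{O}((\kappa+1)\log T)$ with a CUSUM rule, and a nearly matching lower bound. These regret bounds do not cover tempering or pruning by score. Chen et al.~\cite{chen} show that for $\ell\ge2$, boundedness of adaptively chosen features does not permit sublinear regret against an unconstrained comparator. This motivates a quantitative excitation assumption.

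Our tools are standard, and we derive them where they are used. The least squares identity is familiar from~\cite{vovk01,azoury}. The Hellinger supermartingale comes from Vovk~\cite{vovk87} and Hutter and Muchnik~\cite{hutter}. The bound on a difference of means by Hellinger distance appears, for example, in~\cite{stuart}, and Proposition~\ref{prop:restart} uses the chain rule argument of~\cite{yang}. What we add is the treatment of pruning and of recently tempered hypotheses, and the counterexample.

\section{Methodology}

The residual between the observed and nominal dynamics is modeled as
\[
\delta_k=\theta^\star_k z_k+\epsilon_k\in\mathbb{R}^d,\qquad z_k\in\mathbb{R}^\ell,\qquad k=1,\dots,T.
\]
Row $j$ of the decoder has prior $\N(\theta_0^j,\tau^2I)$. We make the following assumptions.
\begin{itemize}
\item[(A1)] For a filtration $(\mathcal{F}_k)$, the feature $z_k$ is $\mathcal{F}_{k-1}$-measurable. The noise $\epsilon_k\sim\N(0,\operatorname{diag}(\sigma_j^2))$ is $\mathcal{F}_k$-measurable and independent of $\mathcal{F}_{k-1}$. The deterministic sequence $\theta_k^\star$ changes at most $\kappa$ times.
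\item[(A2)] $\|z_k\|\le R$ and $\|\theta_k^{\star j}-\theta_0^j\|\le B\sigma_j$ for all $k$ and $j$.
\item[(A3)] For some $\alpha>0$ and integer $W\ge1$, every interval $J$ with $|J|\ge W$ satisfies $\sum_{i\in J}z_iz_i^\top\succeq\alpha|J|I$.
\end{itemize}
The proof in~\cite{arcade} asks for bounded and non-degenerate features. We make the second requirement precise through (A3), the sliding-window excitation monitored in the experiments of~\cite{arcade}. We take $T\ge\max\{2,W\}$, so that (A3) forces $\ell\le W$. Constants depend only on $d,R,B,\alpha,W,\tau$ and the $\sigma_j$, and the value of $C$ may change from line to line.

Let $\mathcal{G}_n$ be the class of all decoder sequences with at most $n$ constant segments. For predictions $\hat\delta_k$, define
\[
\Reg_T=\E\Big[\sum_{k=1}^T\|\delta_k-\hat\delta_k\|^2-\min_{\theta\in\mathcal{G}_{\kappa+1}}\sum_{k=1}^T\|\delta_k-\theta_{[k]}z_k\|^2\Big].
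\]
The minimum is random, so we place it inside the expectation. An upper bound for $\mathcal{G}_{\kappa+1}$ implies the same bound for the smaller class $\mathcal{G}_\kappa$ used in~\cite{arcade}. Since $\hat\delta_k$ is $\mathcal{F}_{k-1}$-measurable,
\begin{equation}\label{eq:split}
\Reg_T=\E\Big[\sum_k\|\hat\delta_k-\theta_k^\star z_k\|^2+\Gamma\Big],\qquad
\Gamma=\sum_k\|\epsilon_k\|^2-\min_{\theta\in\mathcal{G}_{\kappa+1}}\sum_k\|\delta_k-\theta_{[k]}z_k\|^2\ge0.
\end{equation}

Replacing $\delta_k^j$ by $(\delta_k^j-z_k^\top\theta_0^j)/\sigma_j$ multiplies all likelihoods by a common factor, so it changes neither the beam nor its weights. We bound both terms of \eqref{eq:split} by sums of nonnegative row contributions, so the rescaling affects only constants. From now on $\theta_0=0$, the noise has covariance $I$, and row $j$ has prior precision $\lambda_j=\sigma_j^2/\tau^2$.

\subsection{Online Adaptation}

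\paragraph{Tempered Posteriors}
We restate the learning part of Algorithm~1 of~\cite{arcade}. A history is a binary string $h=c_{1:k}$. Put $\gamma_k=1$ if $c_k=0$ and $\gamma_k=\beta^2$ if $c_k=1$. Starting from $\mu_0^j=0$ and $\Lambda_0^j=\lambda_jI$, the mean and precision along $h$ follow
\begin{equation}\label{eq:update}
\Lambda_k^j=\gamma_k\Lambda_{k-1}^j+z_kz_k^\top,\qquad
\Lambda_k^j\mu_k^j=\gamma_k\Lambda_{k-1}^j\mu_{k-1}^j+z_k\delta_k^j.
\end{equation}
The likelihood of step $k$ under the decision $c_k=c$ is
\[
p_c=\prod_{j=1}^d\N\big(\delta_k^j;\,z_k^\top\mu_{k-1}^j,\,v_k^j\big),\qquad
v_k^j=1+z_k^\top(\gamma_k\Lambda_{k-1}^j)^{-1}z_k.
\]

\paragraph{Scoring and Prediction}
The empty history has score $S=1$, and the two children of $h$ have scores
\begin{equation}\label{eq:score}
S(h0)=(1-r)p_0S(h),\qquad S(h1)=rp_1S(h),\qquad r=\frac{\pi p_1}{\pi p_1+(1-\pi)p_0}.
\end{equation}
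Thus $S=\exp\mathcal{L}$ in the notation of~\cite{arcade}. Scores are defined for all histories, retained or not. The candidates at step $k$ are the children of the beam $\mathcal{H}_{k-1}$, and the $K$ best form $\mathcal{H}_k$. The predictive density $\bar p_k$ is the average of the densities $p_0$ over $h\in\mathcal{H}_{k-1}$, with weights $w_h\propto S(h)$. Its mean is $\hat\delta_k$.

All variances are at least one, and tempering increases them by a factor of at most $\beta^{-2}$. Hence $p_0,p_1\le1$ and $p_1\ge\beta^dp_0$. For $\pi\le1/2$ this gives
\begin{equation}\label{eq:r}
\pi\beta^d\le r\le2\pi/p_0.
\end{equation}

\subsection{Adaptive Regret}

\paragraph{From Densities to Squared Error}
Let $q_k=\N(\theta_k^\star z_k,I)$ be the true conditional density of $\delta_k$, and put
\[
Q_k=\prod_{i\le k}q_i(\delta_i),\qquad
\Delta_k=\int(\sqrt{\bar p_k}-\sqrt{q_k})^2\le2,\qquad
M_k=\int\|y-\theta_k^\star z_k\|^2\,\bar p_k(y)\,dy.
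\]
Factoring $\bar p_k-q_k=(\sqrt{\bar p_k}-\sqrt{q_k})(\sqrt{\bar p_k}+\sqrt{q_k})$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:mean}
\|\hat\delta_k-\theta_k^\star z_k\|^2=\Big\|\int(y-\theta_k^\star z_k)(\bar p_k-q_k)\,dy\Big\|^2\le2(M_k+d)\Delta_k.
\end{equation}

Set $L=\lceil(2W+6)\log T\rceil\ge W$. Let $\mathcal{E}$ be the event that, for every interval $J$ and every $k\le T$,
\begin{align}
\sum_{i\in J}\|\epsilon_i\|^2&\le2d|J|+4L,\tag{E1}\\
\max_{j,m}\Big(\sum_{i\in J}\epsilon_i^jz_i^m\Big)^2&\le2R^2|J|L,\tag{E2}\\
\prod_{i\le k}\bar p_i(\delta_i)&\le Q_k\exp\Big(2L-\sum_{i\le k}\Delta_i\Big).\tag{E3}
\end{align}
Markov's inequality will show that $\mathcal{E}$ rarely fails. On $\mathcal{E}$, the analysis of the beam is deterministic.

\paragraph{Evidence of a Single History}
Let $h^\star$ be the true history, which has $c_k=1$ exactly when $k\ge2$ and $\theta_k^\star\ne\theta_{k-1}^\star$. With $\beta^2=1/T$, one tempering reduces the influence of all earlier data to a constant. This has three consequences.

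\begin{lemma}[Evidence Between Temperings]\label{lem:evidence}
Let $\beta^2=1/T$. The following hold on $\mathcal{E}$, with constants independent of $\pi$ and $K$.
\begin{itemize}
\item[(a)] The likelihoods along the first $k$ steps of $h^\star$ have product at least $T^{-C(\kappa+1)}Q_k$.
\item[(b)] Every history satisfies $\|\mu_k^j\|^2+\|(\Lambda_k^j)^{-1}\|\le CT^{W+1}$. If it ends in $L$ zeros, the bound improves to $C$.
\item[(c)] If any history is extended by at most $L$ zeros, the likelihoods of the added steps have product at least $T^{-C_1}$, for a constant $C_1$.
\end{itemize}
\end{lemma}

\paragraph{Predictive Moments}
A hypothesis that has just forgotten its past can make very large predictions, which raises a question about \eqref{eq:mean}:

\smallskip
\textit{Can recently tempered hypotheses make $M_k$ large?}
\smallskip

For small $\pi$ they cannot. Each is far outscored by the history obtained by erasing its recent temperings, and that history must also be in the beam.

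\begin{lemma}[Bounded Predictive Moments]\label{lem:moments}
There is a constant $a\ge1$ with the following property. Let $\beta^2=1/T$ and $\pi=T^{-a}$, and let $K$ be arbitrary. On $\mathcal{E}$, we have $r\le p_0/(2T)$ at every step of every history, and
\[
M_k\le C\quad(k>L),\qquad M_k\le C\Big(1+\frac1k\sum_{i<k}\|\delta_i\|^2\Big)\quad(k\le L).
\]
\end{lemma}

\paragraph{The Regret Bound}
Let $Z_k$ be the total score of the candidates at step $k$. The two lemmas and (E3) will give, on $\mathcal{E}$,
\begin{equation}\label{eq:key}
\frac{Z_k}{S(h^\star_{1:k})}\le T^{b(\kappa+1)}\exp\Big(-\sum_{i\le k}\Delta_i\Big)
\end{equation}
for a constant $b$. The left side must exceed $K$ for the true history to be pruned, so a large beam retains it. The left side is then at least one, which bounds $\sum_i\Delta_i$.

\begin{theorem}[Adaptive Regret Bound]\label{thm:regret}
Assume (A1)--(A3). There are constants $a,b,C$ such that ARCADE with
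\[
\beta^2=1/T,\qquad\pi=T^{-a},\qquad K\ge T^{b(\kappa+1)}
\]
satisfies $\Reg_T\le C(\kappa+1)\log T$. In particular, $\Reg_T=\mathcal{O}(\log T+\kappa\ell\log T)$.
\end{theorem}

Only the beam size depends on $\kappa$. Without pruning, the bound holds for every $\kappa$ at once.

\subsection{Fixed Hyperparameters}
The next result shows that the tuning cannot simply be dropped. It covers all the ranges recommended in~\cite{arcade}, where $\pi\in[0.01,0.10]$. The beam can fill with $K$ nearly equivalent old hypotheses, after which no newly tempered hypothesis gets in.

\begin{theorem}[Linear Regret without Tuning]\label{thm:linear}
Fix $K\ge1$, $\beta\in(0,1)$, $\pi\in(0,1/3]$ and any prior and noise variances. There are $R,B,\alpha,W$ and $c>0$ such that, for every $T\ge2K$, some problem with $d=\ell=1$, deterministic features and one changepoint satisfies (A1)--(A3) and has $\Reg_T\ge cT$.
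\end{theorem}

The comparator here has two segments, so this refutes Theorem~II.4 of~\cite{arcade} with its $\kappa$ equal to $2$.

\begin{remark}
Algorithm~1 of~\cite{arcade} uses the posterior probability $r$ in \eqref{eq:score}, whereas a joint likelihood would use $r=\pi$. Both theorems hold for either rule. The proof of Theorem~\ref{thm:regret} uses $r$ only through \eqref{eq:r}, and the proof of Theorem~\ref{thm:linear} covers both cases.
\end{remark}

\subsection{Dependence on the Latent Dimension}
Taking traces in (A3) gives $\ell\le R^2/\alpha$, as does the excitation hypothesis in Lemma~II.2 of~\cite{arcade}. The constant in Theorem~\ref{thm:regret} therefore absorbs the dimension. To obtain a constant that is free of it, we modify the algorithm.

The \emph{restart variant} interprets $c_k=1$ as a return to the prior $(0,\lambda_jI)$ just before step $k$. It clips each mean $z_k^\top\mu_{k-1}^j$ to $[-RB,RB]$ inside $p_c$, without clipping the posterior itself. It uses $r=\pi=1/T$, prunes nothing, and predicts the mean of $\bar p_k=\sum_hw_h((1-\pi)p_0+\pi p_1)$. Histories with the same last restart share a posterior, so their scores can be added and at most $T$ hypotheses are stored.

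\begin{proposition}[Restarts without Excitation]\label{prop:restart}
Assume (A1) and (A2). The restart variant satisfies
\[
\sum_k\E\|\hat\delta_k-\theta_k^\star z_k\|^2\le C'(\kappa+1)\ell\log T,
\]
where $C'$ depends only on $d,R,B,\tau$ and the $\sigma_j$. If the features are deterministic, $\Reg_T$ obeys the same bound.
\end{proposition}

\section{Conclusion}
ARCADE can have linear regret when its hyperparameters are fixed. It has the asserted logarithmic regret when one tempering forgets enough, temperings are rare enough and the beam is wide enough. Inequality \eqref{eq:key} then accounts for both pruning and prediction error.

\section{Limitations}
Theorem~\ref{thm:regret} is a corrected form of the theorem in~\cite{arcade}. It needs a known horizon and a beam too large for real-time control, and we do not know the smallest sufficient beam. Assumption (A3) is stronger than the asymptotic design condition in Lemma~II.1 of~\cite{arcade}. Linear growth in $\ell$ with a constant independent of the excitation is proved only for the restart variant. All results concern prediction in the Gaussian linear model, and none bounds the control cost.

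\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:evidence}}
\begin{proof}
Fix a history and a row $j$. Drop the index $j$, and write $y_k=\delta_k^j$ and $V_k(u)=(u-\mu_k)^\top\Lambda_k(u-\mu_k)$. Completing the square in \eqref{eq:update} and using the rank-one determinant formula gives
\begin{equation}\label{eq:square}
V_k(u)+\frac{(y_k-z_k^\top\mu_{k-1})^2}{v_k}=\gamma_kV_{k-1}(u)+(y_k-z_k^\top u)^2,\qquad
\det\Lambda_k=v_k\det(\gamma_k\Lambda_{k-1}).
\end{equation}
The last $W$ features, or the prior if $k<W$, enter $\Lambda_k$ with weight at least $T^{-W}$. By (A2), (A3) and \eqref{eq:square}, we therefore have on every outcome
\begin{equation}\label{eq:crude}
C^{-1}T^{-W}I\preceq\Lambda_k\preceq CTI,\qquad \mu_k^\top\Lambda_k\mu_k=V_k(0)\le\sum_{i\le k}y_i^2.
\end{equation}
If $c_{s+1}=\dots=c_t=0$, then \eqref{eq:square} telescopes. For every $u$,
\begin{equation}\label{eq:block}
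\prod_{i=s}^t\frac{\N(y_i;z_i^\top\mu_{i-1},v_i)}{\N(y_i;z_i^\top u,1)}
=\Big(\frac{\det(\gamma_s\Lambda_{s-1})}{\det\Lambda_t}\Big)^{1/2}e^{(V_t(u)-\gamma_sV_{s-1}(u))/2}
\ge T^{-C}e^{-\gamma_sV_{s-1}(u)/2}.
\end{equation}

Now work on $\mathcal{E}$. If $\|u\|$ is bounded by a constant, then (A2) and (E1) give
\begin{equation}\label{eq:energy}
\sum_{i\in J}(y_i-z_i^\top u)^2\le C(|J|+L)\quad\text{for every interval }J.
\end{equation}
For such $u$, \eqref{eq:square} yields $V_k(u)\le CT$. Since $\beta^2=1/T$ and $V_0(u)\le C$,
\begin{equation}\label{eq:forget}
\gamma_sV_{s-1}(u)\le C\quad\text{whenever $c_s=1$ or $s=1$.}
\end{equation}

(a) Apply \eqref{eq:block} and \eqref{eq:forget} to each row and each true segment of $[1,k]$, with $u$ the true decoder row.

(b) The general bound follows from \eqref{eq:crude} and \eqref{eq:energy}. Let $s\le k$ be the last step with $c_s=1$, or $s=1$ if there is none, and put $n=k-s+1$. By \eqref{eq:square}, \eqref{eq:energy} and \eqref{eq:forget}, $V_k(0)\le C(n+L)$. If $n\ge L$, then (A3) gives $\Lambda_k\succeq\alpha nI$, so $\|\mu_k\|^2+\|\Lambda_k^{-1}\|\le C$.

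(c) Take $u=\mu_k$ if $n\ge L$ and $u=0$ otherwise. In both cases $\|u\|\le C$ and $V_k(u)\le CL$. Apply \eqref{eq:block} to the added steps. By \eqref{eq:energy}, the product of the denominators is at least $e^{-CL}$. Since $L\le C\log T$, multiplying over the rows proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moments}}
\begin{proof}
Lemma~\ref{lem:evidence}(c) with one step gives $p_0\ge T^{-C_1}$. By \eqref{eq:r}, $r\le\eta:=2T^{C_1-a}$. Since $2^L\le T^C$, we can fix $a\ge1$ so that
\[
2^{L+1}\eta T^{C_1}\le T^{-W-1}\quad\text{for all }T\ge2.
\]
In particular $r\le p_0/(2T)$. It follows that the factors $1-r$ along any history have product at least $1/2$.

Call $h\in\mathcal{H}_k$ \emph{recent} if it has a one among its last $\min\{k,L\}$ bits. Let $s$ be the position of the first such one, and obtain $h'$ by setting all those bits to zero. Every factor in \eqref{eq:score} is at most one. Together with Lemma~\ref{lem:evidence}(c), this gives for $s\le i\le k$
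\[
S(h_{1:i})\le\eta\,S(h_{1:s-1}),\qquad S(h'_{1:i})\ge\tfrac12T^{-C_1}S(h_{1:s-1}).
\]
So $h'_{1:i}$ strictly outscores the retained history $h_{1:i}$, and by induction on $i$ it is retained too. Thus $h'\in\mathcal{H}_k$ and $w_h\le2\eta T^{C_1}w_{h'}$. At most $2^L$ histories share the same $h'$, so the recent histories have total weight at most $T^{-W-1}$.

By (A2),
\[
M_{k+1}\le C\sum_{h\in\mathcal{H}_k}w_h\sum_j\big(1+\|\mu_k^j\|^2+\|(\Lambda_k^j)^{-1}\|\big).
\]
By Lemma~\ref{lem:evidence}(b), the recent histories contribute at most $C$, and so do the others when $k\ge L$. When $k<L$, the only other history is the all-zero one. It has $\Lambda_k^j\succeq C^{-1}(k+1)I$, by the prior if $k<W$ and by (A3) otherwise. Then \eqref{eq:crude} gives $\|\mu_k^j\|^2\le C(k+1)^{-1}\sum_{i\le k}\|\delta_i\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}
\begin{proof}
Take $a$ from Lemma~\ref{lem:moments}. We bound the two terms of \eqref{eq:split} on $\mathcal{E}$, and then treat its complement.

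\textbf{(A) Prediction error.}
By Lemma~\ref{lem:moments}, $S(h0)+S(h1)\le(p_0+r)S(h)\le(1+1/T)p_0S(h)$. Pruning only removes score, so summing over $\mathcal{H}_{k-1}$ gives $Z_k\le(1+1/T)\bar p_k(\delta_k)Z_{k-1}$, with $Z_0=1$. By (E3),
\[
Z_k\le Q_k\exp\Big(1+2L-\sum_{i\le k}\Delta_i\Big).
\]
Along $h^\star$, the factors $1-r$ have product at least $1/2$, and there are at most $\kappa$ factors $r$. By \eqref{eq:r} and Lemma~\ref{lem:evidence}(a),
\[
S(h^\star_{1:k})\ge\tfrac12(\pi\beta^d)^\kappa\,T^{-C(\kappa+1)}Q_k.
\]
Dividing proves \eqref{eq:key}, with a constant $b$ that does not depend on $K$.

If $h^\star$ were first pruned at step $k$, then $K$ other candidates would score at least as much as $h^\star_{1:k}$. The left side of \eqref{eq:key} would be at least $K+1>T^{b(\kappa+1)}$, which is impossible. Hence $h^\star\in\mathcal{H}_T$ and $Z_T\ge S(h^\star)$. Now \eqref{eq:key} gives
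\[
\sum_{k\le T}\Delta_k\le b(\kappa+1)\log T.
\]
By \eqref{eq:mean} and Lemma~\ref{lem:moments}, the steps $k>L$ contribute at most $C(\kappa+1)\log T$ on $\mathcal{E}$. The steps $k\le L$ contribute at most $CL$ in expectation, because $\Delta_k\le2$ and $\E[M_k\mathbf{1}_{\mathcal{E}}]\le C$.

\textbf{(B) Advantage of hindsight.}
The changepoints of a comparator and of $\theta^\star$ cut $[1,T]$ into at most $2\kappa+1$ intervals. On such an interval $J$, their $j$th rows differ by a fixed vector $u$, and the comparator gains
\[
\sum_{i\in J}\big[(\epsilon_i^j)^2-(\epsilon_i^j-z_i^\top u)^2\big]=2u^\top\sum_{i\in J}\epsilon_i^jz_i-\sum_{i\in J}(z_i^\top u)^2.
\]
If $|J|<W$, the left side is at most $CL$ by (E1). Otherwise (A3) and (E2) bound the right side by $\|\sum_{i\in J}\epsilon_i^jz_i\|^2/(\alpha|J|)\le2\ell R^2L/\alpha$. So $\Gamma\le C(\kappa+1)\log T$ on $\mathcal{E}$.

\textbf{(C) The exceptional event.}
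For all real $t$,
\[
\E\big[e^{\|\epsilon_i\|^2/4}\mid\mathcal{F}_{i-1}\big]=2^{d/2},\qquad
\E\big[e^{t\epsilon_i^jz_i^m}\mid\mathcal{F}_{i-1}\big]\le e^{t^2R^2/2},
\]
\[
\E\Big[e^{\Delta_i/2}\sqrt{\bar p_i(\delta_i)/q_i(\delta_i)}\,\Big|\,\mathcal{F}_{i-1}\Big]=e^{\Delta_i/2}(1-\Delta_i/2)\le1.
\]
Multiply over $i$ and apply Markov's inequality. Each instance of (E1) or (E3) fails with probability at most $e^{-L}$, and each instance of (E2) with probability at most $2d\ell e^{-L}$. Hence $\mathbb{P}(\mathcal{E}^c)\le CT^2e^{-L}\le CT^{-2W-4}$.

By \eqref{eq:crude} and $\Gamma\le\sum_k\|\epsilon_k\|^2$, the integrand in \eqref{eq:split} is always at most $CT^{W+1}\sum_k(1+\|\epsilon_k\|^2)$. This variable has second moment at most $CT^{2W+4}$. By Cauchy--Schwarz, $\mathcal{E}^c$ contributes at most $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}
\begin{proof}
Let $\lambda$ be the prior precision and $\rho=\pi/(1-\pi)\le1/2$. With $\xi=p_1/p_0$, the rule \eqref{eq:score} reads
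\begin{equation}\label{eq:ratio}
S(h0)=\frac{p_0S(h)}{1+\rho\xi},\qquad S(h1)=\rho\xi^2S(h0).
\end{equation}

\textbf{(A) The instance.}
The density ratio of $\N(0,1/(\beta^2\lambda))$ to $\N(0,1/\lambda)$ is $f(u)=\beta e^{\lambda(1-\beta^2)u^2/2}$. Choose $0<u_1<u_2$ with $f(u_1)=1.05$ and $f(u_2)=1.1$. Let $\theta_k^\star=u_1$ for $k\le\lceil T/2\rceil$ and $\theta_k^\star=u_2$ afterwards. For a large $A\ge\sqrt K$, independent of $T$, take
\[
z_k=0\quad(k<K),\qquad z_K=A,\qquad z_k=1\quad(k>K).
\]
Then (A1)--(A3) hold with $R=A$, $B=u_2$, $W=2K$ and $\alpha=1/2$.

For $k\ge K$, put $G_k=A^2+k-K$ and $\bar u_k=G_k^{-1}\sum_{i\le k}z_i\delta_i$. The variable $\bar u_k$ is Gaussian, with variance $1/G_k$ and mean in $[u_1,(u_1+u_2)/2]$. Therefore
\[
D=\sum_{k=K}^T(\bar u_k-\E\bar u_k)^4+\sum_{k=K+1}^T\frac{(1+\delta_k^2)^2}{G_{k-1}^2}
\]
has mean $\mathcal{O}(A^{-2})$, uniformly in $T$. For large $A$, the event $D\le1/A$ has probability at least $1/2$, and we work on it. The notation $o(1)$ refers to $A\to\infty$, uniformly in $k$, $T$ and the outcome.

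Under a prior $\N(0,1/\lambda')$ and no tempering, the likelihood of $\delta_{1:k}$ is $\N(\bar u_k;0,1/G_k+1/\lambda')$ times a factor independent of $\lambda'$. The likelihood ratio of $\lambda'=\beta^2\lambda$ to $\lambda'=\lambda$ is thus
\begin{equation}\label{eq:bayes}
f(\bar u_k)+o(1)\in[1.04,1.11]\qquad(k\ge K).
\end{equation}

\textbf{(B) The beam fills.}
We measure scores relative to the all-zero history. For $k<K$ we have $\xi=1$, so a history with $n$ ones has score $\rho^n$. Hence $\mathcal{H}_{K-1}$ consists of the all-zero history and the $K-1$ histories with a single one.

At step $K$, the all-zero history has $\xi=f(\bar u_K)+o(1)$, and the others have $\xi'=f(\beta\bar u_K)+o(1)<\xi$. By \eqref{eq:ratio}, each candidate with a single one has score $\rho\varphi\xi<1$, where
\[
\varphi\in\Big\{\xi,\ \frac{1+\rho\xi}{1+\rho\xi'}\Big\}\subset[1,1.6].
\]
The $K-1$ candidates with two ones have equal scores, below those of their $K-1$ siblings and of the all-zero history. They are all pruned. So $\mathcal{H}_K$ consists of the all-zero history and $K-1$ \emph{wide} histories, whose posterior is the one arising from prior precision $\beta^2\lambda$.

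\textbf{(C) No further tempering survives.}
Let $k>K$, and suppose that only untempered children were retained at steps $K+1,\dots,k-1$. Each member of $\mathcal{H}_{k-1}$ has precision $\Lambda\in\{G_{k-1}+\lambda,\ G_{k-1}+\beta^2\lambda\}$ and mean $\mu=G_{k-1}\bar u_{k-1}/\Lambda$. For it,
\[
\log\xi=-\frac12\log\frac{1+1/(\beta^2\Lambda)}{1+1/\Lambda}
+\frac{(\delta_k-\mu)^2}{2}\Big(\frac1{1+1/\Lambda}-\frac1{1+1/(\beta^2\Lambda)}\Big).
\]
The logarithm and the last bracket are smooth functions of $1/\Lambda$ that vanish at zero. So $\log\xi=\mathcal{O}((1+\delta_k^2)/G_{k-1})=o(1)$. Between the two types of history, $1/\Lambda$ differs by $\mathcal{O}(G_{k-1}^{-2})$ and $\mu$ by $\mathcal{O}(G_{k-1}^{-1})$. Their values of $\log(1+\rho\xi)$ thus differ by $\mathcal{O}((1+\delta_k^2)/G_{k-1}^2)$. Over steps $K+1,\dots,k$, these differences sum to $\mathcal{O}(D)=o(1)$.

By \eqref{eq:ratio} and \eqref{eq:bayes}, the untempered child of a wide history has score
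\[
\rho\varphi f(\bar u_k)(1+o(1))\in[1.03\rho,\,0.9].
\]
Every tempered child has score at most $\rho(1+o(1))<1.03\rho$. The $K$ untempered children are therefore retained, which completes the induction. For the rule $r=\pi$, the same argument applies with $\varphi=1$, with $\rho\xi$ in place of $\rho\xi^2$, and with the constant denominator $1+\rho$ in \eqref{eq:ratio}.

Consequently $\hat\delta_k=\bar u_{k-1}+o(1)\le(u_1+u_2)/2+o(1)$ for all $k>K$. Fix $A$ large. With probability at least $1/2$, we have $|\hat\delta_k-\theta_k^\star z_k|\ge(u_2-u_1)/4$ at each of the last $\lfloor T/2\rfloor$ steps. By \eqref{eq:split}, $\Reg_T\ge\lfloor T/2\rfloor(u_2-u_1)^2/32$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:restart}}
\begin{proof}
In coordinate $j$, each component of $\bar p_k$ has mean within $2RB$ of the truth and variance at most $1+R^2/\lambda_j$. So $M_k\le C'$ always, and by \eqref{eq:mean} it suffices to bound $\sum_k\E\Delta_k$. The total score is now exactly $\prod_k\bar p_k(\delta_k)$, and it is at least $S(h^\star)$. The inequality $-\log x\ge2(1-\sqrt x)$ gives
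\[
\sum_k\E\Delta_k\le\sum_k\E\log\frac{q_k(\delta_k)}{\bar p_k(\delta_k)}\le\E\log\frac{Q_T}{S(h^\star)}.
\]
The factors $\pi$ and $1-\pi$ in $S(h^\star)$ have product at least $T^{-\kappa}/4$. Clipping moves each Gaussian mean toward the true conditional mean and preserves its variance. Removing the clipping can therefore only increase the right side. Apply the identity in \eqref{eq:block} to each row and true segment, starting from $(0,\lambda_jI)$ and taking $u$ to be the true row. This yields
\[
\sum_k\E\Delta_k\le\log(4T^\kappa)+\frac{\kappa+1}{2}\sum_{j=1}^d\Big(\lambda_jB^2+\ell\log\Big(1+\frac{TR^2}{\lambda_j}\Big)\Big),
\]
which proves the first claim.

For an interval $J$, let $X_J=\max_{U\in\mathbb{R}^{d\times\ell}}\sum_{i\in J}(\|\epsilon_i\|^2-\|\epsilon_i-Uz_i\|^2)$. With deterministic features, $X_J$ is the squared norm of a fixed projection of the noise, of rank at most $d\ell$. Hence $\E e^{X_J/4}\le2^{d\ell/2}$, and Jensen's inequality gives $\E\max_JX_J\le4\log(T^22^{d\ell/2})$. Cutting $[1,T]$ as in part (B) of the proof of Theorem~\ref{thm:regret} shows that $\Gamma\le(2\kappa+1)\max_JX_J$. The second claim follows from \eqref{eq:split}.
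\end{proof}

\end{document}
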